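# A Short Proof of the Exact Reconstruction Theorem for Regularized Modified Basis Pursuit (Reg-Modified-BP)

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lu and Vaswani gave restricted isometry and orthogonality conditions under which regularized modified basis pursuit (reg-mod-BP) recovers, from noiseless measurements, a sparse signal that satisfies its prior constraint. Their proof builds a dual certificate as an infinite series. We prove the theorem by combining two scalar inequalities for the reconstruction error. The argument is self-contained and uses no multipliers, projections, matrix inverses or iteration. With $k$ indices in the support estimate and $u$ support indices missing from it, the only assumptions on the matrix are $\delta_k<1$ and $\delta_u+\theta_{u,u}+2\theta_{k,u}^2/(1-\delta_k)<1$. These follow from the original hypotheses, and the original sign conditions are not needed. The same inequalities bound the error when only $\delta_u+\theta_{u,u}<1$ and the prior constraint are assumed.

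**Index Terms**—Compressive sensing, partially known support, restricted isometry

## I. INTRODUCTION

This paper concerns the recovery of a sparse vector $x$ from $y=Ax$, given an imperfect estimate $T$ of its support and an estimate $\mu_T$ of its values there. Lu and Vaswani [1] treated this problem with reg-mod-BP, which adds an $\ell_\infty$ constraint to their modified-CS (modCS) program [3]. Their main result is an exact reconstruction theorem [1, Theorem 1], later refined in [2]. Our purpose is to give a short proof of both versions.

The proofs known to us, in [1], [2] and, for modCS, in [3], follow the dual method of Candès and Tao [4]. They derive optimality conditions and construct an approximate certificate from a projected Gram matrix. They then repair it on a sequence of exceptional sets and sum the corrections.

Arguments that work directly with the error are well known for ordinary basis pursuit [5], [6], [7]. Jacques [8] adapted one to partially known support, under the condition $\delta_{2u}^2+2\delta_{k+2u}<1$. Friedlander et al. [9] and Chen and Li [10] treated weighted $\ell_1$ minimization, and Bandeira et al. [11] projected out the known columns. These results have hypotheses different from those of [1]. In [1] itself, the method of [6], [8] is set aside as unable to improve the exact reconstruction conditions.

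The closest argument to ours is that of Cai and Zhang [7], whose condition $\delta_u+\theta_{u,u}<1$ is the case $T=\emptyset$ of our Theorem 1. From them we take the splitting of the error into its largest entries and a remainder, and an inner product estimate that we reprove in a few lines. We add two observations. First, the error on $T$ should be tested separately from its largest entries outside $T$. This gives two linear inequalities in two unknowns. Second, the condition obtained by eliminating one unknown is already implied by the hypotheses of [1], so the active constraints need no analysis.

Sec. II fixes notation. Sec. III states the exact reconstruction results, and Sec. IV gives an error bound as a by-product. Sec. V compares the results on explicit matrices, and Sec. VI concludes. The entire proof of the Lu–Vaswani theorem is in Appendices A–D and does not depend on Secs. IV and V.

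## II. REGULARIZED MODIFIED BASIS PURSUIT

Let $A$ be a real $n\times m$ matrix, let $x\in\mathbb R^m$ have support $N$, and let $y=Ax$. For a support estimate $T\subseteq\{1,\dots,m\}$, put
$$\Delta\triangleq N\setminus T,\qquad k\triangleq|T|,\qquad u\triangleq|\Delta|.$$
The vector $z_J$ agrees with $z$ on $J$ and is zero elsewhere. The matrix $A_J$ consists of the columns indexed by $J$, and a prime denotes transposition. ModCS is the program
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad A\beta=y,\tag{1}$$
and reg-mod-BP is
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad A\beta=y,\quad\|\beta_T-\mu_T\|_\infty\le\rho.\tag{2}$$

A vector is $s$-sparse if it has at most $s$ nonzero entries. The restricted isometry and orthogonality constants [4] are the least nonnegative numbers $\delta_s$ and $\theta_{s,t}$ such that
$$\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta_s\|z\|_2^2,\qquad|\langle Az,Aw\rangle|\le\theta_{s,t}\|z\|_2\|w\|_2$$
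for all $s$-sparse $z$ and $t$-sparse $w$ with disjoint supports. They are nondecreasing in each index and vanish when an index is zero. Also, $\theta_{s,t}=\theta_{t,s}$.

## III. EXACT RECONSTRUCTION

A unique minimizer of (1) remains the unique minimizer when a constraint that it satisfies is added. It is therefore enough to analyze (1).

**Theorem 1 (Exact Reconstruction):** Suppose that
$$\delta_k<1\qquad\text{and}\qquad\delta_u+\theta_{u,u}+\frac{2\theta_{k,u}^2}{1-\delta_k}<1.\tag{3}$$
Then $x$ is the unique minimizer of (1). If also $\|x_T-\mu_T\|_\infty\le\rho$, then $x$ is the unique minimizer of (2).

To state the theorem of Lu and Vaswani, assume that $\|x_T-\mu_T\|_\infty\le\rho$. This is necessary for $x$ to be feasible in (2). It is implicit in [1] and explicit in [2]. Partition $T$ into $T_{a_1}$, $T_{a_2}$ and $T_{in}$ according to whether $x_i-\mu_i$ equals $\rho$, equals $-\rho$, or lies strictly between them. Put $k_{in}\triangleq|T_{in}|$ and
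$$a_k(s,t)\triangleq\frac{\theta_{t,s}+\dfrac{\theta_{t,k}\,\theta_{s,k}}{1-\delta_k}}{1-\delta_s-\dfrac{\theta_{s,k}^2}{1-\delta_k}}.\tag{4}$$

**Corollary 1 (Lu and Vaswani [1, Theorem 1]):** Let $\|x_T-\mu_T\|_\infty\le\rho$. Then $x$ is the unique minimizer of (2) under the following two conditions.

1) $A_i'w>0$ for $i\in T_{a_1}$ and $A_i'w<0$ for $i\in T_{a_2}$, where
$$w\triangleq MA_\Delta(A_\Delta'MA_\Delta)^{-1}(\operatorname{sgn}x_i)_{i\in\Delta},\qquad M\triangleq I-A_{T_{in}}(A_{T_{in}}'A_{T_{in}})^{-1}A_{T_{in}}'.$$

2) The constants of $A$ satisfy
$$\delta_{k+u}<1,\qquad\delta_{2u}+\delta_k+\theta_{k,2u}^2<1,\qquad a_k(2u,u)+a_{k_{in}}(u,u)<1.\tag{5}$$

Both results are proved in Appendix D. There we show that the last two inequalities in (5) imply (3), and that this remains true with any integer between $0$ and $k$ in place of $k_{in}$. The journal version [2, Theorem 1] assumes feasibility and (5) with a certain integer $k_b\le k$ in place of $k_{in}$, so it follows too.

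Thus condition 1 and the assumption $\delta_{k+u}<1$ can be deleted. Moreover, whenever Corollary 1 applies, modCS already recovers $x$. The prior constraint can still help, as the simulations in [1], [2] indicate, but any gain in exact recovery occurs outside the range of (5).

## IV. RECONSTRUCTION ERROR BOUND

When (3) fails, the prior constraint still controls the error on $T$. Using it in place of one of our two inequalities gives the following bound, proved in Appendix E.

**Theorem 2 (Error Bound):** Suppose that $\|x_T-\mu_T\|_\infty\le\rho<\infty$ and $\delta_u+\theta_{u,u}<1$. Every minimizer $\hat x$ of (2) satisfies
$$\|\hat x-x\|_2\le2\rho\sqrt k\,\sqrt{1+\frac{2\theta_{k,u}^2}{(1-\delta_u-\theta_{u,u})^2}}.\tag{6}$$

For feasible $x$, with $\delta_{2u}\le\sqrt2-1$ and $\delta_{k+2u}<1$, Lemma 2 and Theorem 2 of [1] state that the error is at most
$$B_1=\left(\frac{2\sqrt k\,\delta_{k+2u}}{1-(\sqrt2+1)\delta_{2u}}+2\right)\rho.$$
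We do not reprove that bound, because it fails as printed (Sec. V-B). The last step of its proof loses a factor $2$ in the first term and a factor $\sqrt k$ in the second. Inequality (6) can be used in its place.

## V. EXAMPLES

### A. Exact Reconstruction Comparisons

We use a rank-one construction of the kind found in the sharpness proofs of [7], [10]. Let $k\ge0$, $u\ge1$ and $m\ge k+2u$. Take the rows of $A$ to be an orthonormal basis of the hyperplane orthogonal to the all-ones vector $\mathbf 1$. Then $A'A=I-\mathbf 1\mathbf 1'/m$. Cauchy–Schwarz, with equality for indicator vectors, gives
$$\delta_s=\frac sm\quad(s\le m),\qquad\theta_{s,t}=\frac{\sqrt{st}}m\quad(s+t\le m).$$
The sum in (3) is therefore $2u/(m-k)$. For $m\ge k+3u$ we also have
$$a_k(u,u)=\frac u{m-k-u},\qquad a_k(2u,u)=\frac{\sqrt2\,u}{m-k-2u}.$$

1) *Equality cannot be allowed in the second part of (3).* For $m=k+2u$ the sum equals $1$. Let $x$ equal $-1$ on $u$ indices outside $T$ and $0$ elsewhere, and take $\mu_T=0$ and $\rho>0$. All vectors $x+t\mathbf 1$ with $0\le t\le\min(1,\rho)$ are feasible for (2) and have cost $u$, so uniqueness fails.

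2) *Condition (3) is strictly weaker than (5).* For $m=k+3u$ the sum in (3) is $2/3$, while $a_k(2u,u)=\sqrt2$.

3) *The condition of [8] does not cover (5).* For $m=k+10u$ and $k\ge10u$, all of (5) holds, its last sum being at most $\sqrt2/8+1/9$. However, $\delta_{k+2u}>1/2$.

### B. Reconstruction Error Comparisons

Let $m=403$ and $T=\{1,\dots,400\}$. Define the orthonormal vectors $e=\mathbf 1_T/20$ and $f=(0,\dots,0,3,1,1)'/\sqrt{11}$. The matrix $G=I-ef'-fe'$ has eigenvalue $0$ on $e+f$, eigenvalue $2$ on $e-f$, and eigenvalue $1$ on their orthogonal complement. Choose $A$ with $A'A=G$. Since $e\pm f$ have no zero entry, $\delta_{402}<1$. Since $G$ has unit diagonal and off-diagonal entries of magnitude less than $1/20$, we have $\delta_2<1/20$.

Take $x=(1,\dots,1,-40,0,0)'$, $\mu_T=2\cdot\mathbf 1_T$ and $\rho=1$, so that $u=1$. The feasible points of (2) are $x+t(e+f)$ for $0\le t\le40$, with cost $40-t/\sqrt{11}$. The minimizer has $t=40$, so
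$$\|\hat x-x\|_2=40\sqrt2>56,\qquad\text{whereas}\qquad B_1<\frac{40}{1-1/8}+2<48.$$

## VI. CONCLUSIONS

The exact reconstruction theorem for reg-mod-BP follows from testing the equation $A(\hat x-x)=0$ against two pieces of the error. This proves it under the weaker condition (3), for any signal that satisfies the prior constraint, whichever constraints are active. For such signals, the same computation gives the error bound (6) when $\delta_u+\theta_{u,u}<1$.

## VII. APPENDIX

### A. Key Lemmas

Lemma 1 is due to Cai and Zhang [7, Lemma 5.1]. We prove it by the standard thresholding bound for a linear form under simultaneous $\ell_1$ and $\ell_\infty$ constraints. Lemma 2 contains the two inequalities.

**Lemma 1:** Let $z$ and $r$ have disjoint supports. If $z$ is $s$-sparse, $\|r\|_\infty\le\alpha$ and $\|r\|_1\le u\alpha$, then
$$|\langle Az,Ar\rangle|\le\theta_{s,u}\,\|z\|_2\,\alpha\sqrt u.$$

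**Lemma 2:** Let $A\beta=y$ and $\|\beta_{T^c}\|_1\le\|x_{T^c}\|_1$, and put $h\triangleq\beta-x$. Let $S$ consist of $u$ indices in $T^c$ at which $|h_i|$ is largest, and let $R\triangleq T^c\setminus S$. Write $p\triangleq\|h_T\|_2$ and $q\triangleq\|h_S\|_2$. Then $\|h_R\|_2\le q$, and
$$(1-\delta_k)\,p\le2\theta_{k,u}\,q,\tag{7}$$
$$(1-\delta_u-\theta_{u,u})\,q\le\theta_{k,u}\,p.\tag{8}$$

### B. Proof of Lemma 1

If $r$ is $u$-sparse, then $\|r\|_2\le\alpha\sqrt u$ and the definition of $\theta_{s,u}$ applies. Otherwise put $g=A'Az$. Let $F$ consist of $u$ indices in the support of $r$ at which $|g_i|$ is largest, and let $\tau=\min_{i\in F}|g_i|$. Then
$$|\langle Az,Ar\rangle|=|\langle g,r\rangle|\le\tau\|r\|_1+\sum_{i\in F}(|g_i|-\tau)|r_i|\le\alpha\|g_F\|_1\le\alpha\sqrt u\,\|g_F\|_2.$$
Finally, $\|g_F\|_2^2=\langle Az,Ag_F\rangle\le\theta_{s,u}\|z\|_2\|g_F\|_2$, so $\|g_F\|_2\le\theta_{s,u}\|z\|_2$. ∎

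### C. Proof of Lemma 2

Since $x_{T^c}=x_\Delta$, the triangle inequality gives the usual cone estimate
$$\|x_\Delta\|_1\ge\|\beta_{T^c}\|_1\ge\|x_\Delta\|_1-\|h_\Delta\|_1+\|h_{T^c\setminus\Delta}\|_1.$$
Thus $\Delta$ carries at least half of $\|h_{T^c}\|_1$. By its choice, so does $S$. Let $\alpha=\|h_S\|_1/u$, with $\alpha=0$ if $u=0$. Then
$$\|h_R\|_\infty\le\alpha,\qquad\|h_R\|_1\le u\alpha,\qquad\alpha\sqrt u\le q.$$
In particular, $\|h_R\|_2^2\le u\alpha^2\le q^2$.

Now take the inner product of $Ah_T+Ah_S+Ah_R=0$ first with $Ah_T$ and then with $Ah_S$. Bounding the terms that contain $h_R$ by Lemma 1, we get
$$\begin{aligned}
(1-\delta_k)p^2&\le\|Ah_T\|_2^2=-\langle Ah_T,Ah_S\rangle-\langle Ah_T,Ah_R\rangle\le\theta_{k,u}\,pq+\theta_{k,u}\,pq,\\
(1-\delta_u)q^2&\le\|Ah_S\|_2^2=-\langle Ah_S,Ah_T\rangle-\langle Ah_S,Ah_R\rangle\le\theta_{k,u}\,pq+\theta_{u,u}\,q^2.
\end{aligned}$$
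Dividing by $p$ and $q$, respectively, gives (7) and (8). If a divisor is zero, the corresponding inequality is trivial. ∎

### D. Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Let $\beta$ be feasible for (1), with cost at most that of $x$. By (8) and (7),
$$(1-\delta_u-\theta_{u,u})\,q\le\theta_{k,u}\,p\le\frac{2\theta_{k,u}^2}{1-\delta_k}\,q.$$
Condition (3) forces $q=0$. Lemma 2 then gives $p=0$ and $h_R=0$, so $\beta=x$. The feasible set of (2) lies inside that of (1), and it contains $x$ when $\|x_T-\mu_T\|_\infty\le\rho$. This proves the second assertion. ∎

*Corollary 1.* The middle inequality of (5) gives $\delta_k<1$ and
$$\theta_{k,2u}^2<1-\delta_k-\delta_{2u}\le(1-\delta_k)(1-\delta_{2u}).$$
Hence the denominator of $a_k(2u,u)$ is positive. Lowering $k$ or $s$ in (4) cannot decrease the denominator or increase the nonnegative numerator. Therefore $a_{k_{in}}(u,u)\ge0$, and the last inequality of (5) yields
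$$a_k(u,u)\le a_k(2u,u)<1.$$
Clearing the positive denominator in $a_k(u,u)<1$ gives (3), so Theorem 1 applies. ∎

### E. Proof of Theorem 2

Since $x$ is feasible for (2), Lemma 2 applies to $\beta=\hat x$. Both $x_T$ and $\hat x_T$ lie within $\rho$ of $\mu_T$ in each coordinate, so $p\le2\rho\sqrt k$. By (8), $q\le\theta_{k,u}\,p/(1-\delta_u-\theta_{u,u})$. Substituting these bounds in
$$\|h\|_2^2=p^2+q^2+\|h_R\|_2^2\le p^2+2q^2$$
gives (6). ∎
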